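\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tr}{^{\mathrm{T}}}

\title{A Corrected Walk Bound for a Distributed Algorithm Solving Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents on a fixed, connected, undirected network with self loops, each holding one row of an invertible linear system. Cao, Gibson, Mou and Liu stated an error bound for the projection-consensus algorithm in this setting. It is a sum over walks, in which a walk gains a factor $(1-\varphi)^{n/2}$ each time it covers the network, where $\varphi$ measures the conditioning of the system. This theorem cannot be proved at its stated strength, because it is false: we give explicit counterexamples on paths. We then give a short elementary proof of the bound with the factor $(1-\varphi/(2n))^{1/2}$ and a corrected time index. For every $n\geqslant 8$, the coefficient $1/(2n)$ cannot be raised to $48/n$.
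\end{abstract}

\section{Introduction}
When agents solve a problem by exchanging estimates with their neighbors, their speed depends on both the problem and the network. A basic example is the algorithm of Mou, Liu and Morse for $\bA x=b$ \cite{mou}. It converges exponentially under mild connectivity conditions, even on directed and time-varying networks \cite{mou,liu}. The explicit rate in \cite{mou} is a worst case over strongly connected networks, so it does not distinguish between topologies.

Cao \emph{et al.} \cite{cao} proposed a way to separate the two influences. They expand the error over walks and count how many times each walk covers the network. Their main result \cite[Theorem 3.5]{cao} assigns to each covering the factor $(1-\varphi)^{n/2}$, where $\varphi$ depends only on $\bA$. They derive it from an estimate for a single product of projections. That estimate is incompatible with the slow examples for cyclic projections of Sun and Ye \cite{sun}; see also \cite{yu} for tight bounds in the cyclic case. Valid estimates for products of unrestricted length are given in \cite{gunturk,tung}, but they involve a regularity constant raised to a power proportional to the number of subspaces.

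We set out to find a simpler proof of the theorem of \cite{cao}. No proof exists: using matrices of the type in \cite{sun}, we show that the theorem itself fails, even if its right side is multiplied by an arbitrary constant. What we prove instead, under the same hypotheses, is the bound with the weaker factor $(1-\varphi/(2n))^{1/2}$ and a corrected time index. The coefficient of $\varphi$ is optimal in the worst case up to an absolute constant. We know of no earlier proof of this bound.

The proof averages over walks before taking norms. The average of the projection products over closed walks of a given even length is positive semidefinite, and it then obeys the same displacement inequality as one projection. After loops are erased, a passage of any length to a given agent therefore behaves on average like at most $2n$ projections. The ingredients are classical: averaged operators \cite{combettes}, the farthest-set argument for cyclic projections \cite{bauschke}, and loop erasure \cite{lawler}. We prove each in the form needed and use no lemma of \cite{cao}.

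Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, matrices are bold, $A_i$ is row $i$ of $\bA$, and $\mathbf{1}$ is the all-ones vector. Section~\ref{sec_alg} recalls the algorithm. Section~\ref{sec_topo} states the corrected bound and gives the counterexamples. Section~\ref{sec_proof} proves the bound, and Section~\ref{sec_con} concludes.

\section{The Distributed Algorithm}
\label{sec_alg}
Let $n\geqslant 2$, let $\bA\in\mathbb{R}^{n\times n}$ be invertible, and put $x^*=\bA^{-1}b$. The agents form the vertex set $\mathcal{V}=\{1,\dots,n\}$ of a graph $\mathcal{G}$. Agent $i$ knows $(A_i,b_i)$ and has neighbor set $\mathcal{N}_i$ and degree $d_i=|\mathcal{N}_i|$. As in \cite{cao}, the following is in force throughout.

\begin{assumption}
\label{as}
$\mathcal{G}$ is a fixed connected undirected graph without multiple edges, and $i\in\mathcal{N}_i$ for all $i$.
\end{assumption}

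Let $\bP_i$ be the orthogonal projection onto $\ker A_i$. Agent $i$ starts from any $x_i(0)$ with $A_ix_i(0)=b_i$ and iterates
\begin{equation}
\label{alg}
x_i(t+1)=x_i(t)-\bP_i\Big(x_i(t)-\frac{1}{d_i}\sum_{j\in\mathcal{N}_i}x_j(t)\Big).
\end{equation}
The error $y_i(t)=x_i(t)-x^*$ stays in $\ker A_i$, and hence
\begin{equation}
\label{err}
y_i(t+1)=\frac{1}{d_i}\bP_i\sum_{j\in\mathcal{N}_i}y_j(t).
\end{equation}
We abbreviate this as $y(t+1)=\bM y(t)$, where $\bM$ acts on $\prod_i\ker A_i$.

Put $\tau=\max_i\|A_i\|$ and $\varphi=1/(n\tau^2\|\bA^{-1}\|^2)$. For every $x\in\mathbb{R}^n$,
\begin{equation}
\label{far}
\begin{aligned}
\sum_{k=1}^n\|x-\bP_kx\|^2&=\sum_{k=1}^n\frac{(A_kx)^2}{\|A_k\|^2}\\
&\geqslant\frac{\|\bA x\|^2}{\tau^2}\geqslant n\varphi\|x\|^2 .
\end{aligned}
\end{equation}
In particular $0<\varphi\leqslant1$. This standard inequality \cite{strohmer,cao} is all that our upper bound uses about $\bA$.

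\section{Network Topology and the Convergence Bound}
\label{sec_topo}
\subsection{Theoretical Analysis}
The bound is expressed through the following notions from \cite{cao}.

\begin{definition}[Walk and Weight]
Let $\mathbb{S}_{ij}(t)$ be the set of walks $w=(v_0,\dots,v_t)$ with $v_0=i$, $v_t=j$ and $v_{s+1}\in\mathcal{N}_{v_s}$. The \emph{weight} of $w$ is
\[
\mu(w)=\prod_{s=0}^{t-1}\frac{1}{d_{v_s}},
\]
the probability that simple random walk from $i$ follows $w$.
\end{definition}

\begin{definition}[Order]
A walk is \emph{covering} if it visits every vertex. The \emph{order} $r(w)$ is the largest $r\geqslant0$ for which there are times $0\leqslant t_0<\dots<t_r\leqslant t$ such that each of the $r$ pieces $(v_{t_{q-1}},\dots,v_{t_q})$ is covering.
\end{definition}

For $0<\rho\leqslant1$, consider the inequality
\begin{equation}
\label{bound}
\|y_i(t)\|\leqslant\sum_{j=1}^n\ \sum_{w\in\mathbb{S}_{ij}(t)}\mu(w)\,\rho^{r(w)}\|y_j(0)\| .
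\end{equation}
The right side of \cite[Theorem 3.5]{cao} is that of \eqref{bound} with $\rho$ equal to
\[
\rho_0=(1-\varphi)^{n/2}.
\]
Indeed, a walk has weight $\mu(w)/d_j$ there and is counted once for each neighbor of $j$; see \cite[eq.~(8)]{cao}. The left side is printed there as $\|y_i(t+1)\|$. This is an indexing slip, since at $t=0$ it would say that $y_i(0)=0$ forces $y_i(1)=0$. We refute the factor $\rho_0$ for both time indices below. The following statement is true.

\begin{theorem}[Corrected Convergence Bound]
\label{th_bound}
Let $n\geqslant2$, let $\bA$ be invertible, and let Assumption~\ref{as} hold. For all initial states with $A_jx_j(0)=b_j$, all agents $i$ and all $t\geqslant0$, the errors of \eqref{alg} satisfy \eqref{bound} with $\rho$ equal to
\[
\rho_1=\Big(1-\frac{\varphi}{2n}\Big)^{1/2}.
\]
\end{theorem}

The factor $\rho_1$ does not depend on the graph, so topology enters only through the weights and orders of walks. The growth of the order is governed by the \emph{cover time} $C$, the expected number of steps that the random walk needs to visit all vertices from the worst starting vertex.

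\begin{lemma}[Growth of the Order]
\label{lm_order}
For every integer $L\geqslant2C$, every $0<\rho\leqslant1$, and all $i$ and $t$,
\[
g_i(t,\rho):=\sum_{j=1}^n\ \sum_{w\in\mathbb{S}_{ij}(t)}\mu(w)\rho^{r(w)}
\leqslant\Big(\frac{1+\rho}{2}\Big)^{\lfloor t/L\rfloor}.
\]
\end{lemma}

\begin{proof}
Consider the blocks $(v_{qL},\dots,v_{(q+1)L-1})$ of the random walk, for $0\leqslant q<\lfloor t/L\rfloor$. By Markov's inequality, each block is covering with probability at least $1/2$, given the walk up to its start. The order is at least the number of covering blocks. Now take conditional expectations one block at a time.
\end{proof}

\subsection{Counterexamples}
Let $\mathcal{G}$ be the path $1,2,\dots,n$ with self loops, let $b=0$, and let
\begin{equation}
\label{ex}
\bA=\bI+\frac{\sqrt{n+1}-1}{n}\mathbf{1}\mathbf{1}\tr .
\end{equation}
Then $\bA\bA\tr=\bI+\mathbf{1}\mathbf{1}\tr$. Gram matrices with constant off-diagonal entries are the ones used in \cite{sun}. Here $\tau^2=2$ and $\|\bA^{-1}\|=1$, so $\varphi=1/(2n)$ and $\rho_0\leqslant e^{-1/4}<0.8$.

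\begin{theorem}[Failure of the Original Bound]
\label{th_false}
For this network and equation the following hold.
\begin{itemize}
\item[(a)] Let $n\geqslant8$. If \eqref{bound} holds at $t=n$ for all agents and all initial errors $y_j(0)\in\ker A_j$, then
\[
\rho^2\geqslant1-\frac{24}{n(n+1)}>1-\frac{48\varphi}{n}.
\]
In particular, \eqref{bound} fails for $\rho=\rho_0$.
\item[(b)] Let $0<\rho<1-96/n$, which includes $\rho=\rho_0$ when $n\geqslant480$. There are an initial state and an agent $i$ with
\[
\lim_{t\to\infty}\frac{\|y_i(t+1)\|}{g_i(t,\rho)\max_j\|y_j(0)\|}=\infty .
\]
\end{itemize}
\end{theorem}

Part (a) shows that the coefficient of $\varphi$ in Theorem~\ref{th_bound} is within a factor $96$ of the best possible. Part (b) refutes the theorem of \cite{cao} as printed. It also shows that neither a prefactor independent of $t$ nor the use of the largest initial error can save it.

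\begin{proof}
Define $z_n$ by $A_kz_n=k-n$ for all $k$, and put $z_{k-1}=z_k+A_k\tr$ for $k=n,\dots,2$. Distinct rows have inner product $1$, so $A_kz_k=(k-n)+(n-k)=0$. Hence
\[
\bP_kz_{k-1}=z_k,\qquad \|z_{k-1}\|^2=\|z_k\|^2+2 .
\]
By \eqref{ex}, the vectors $z_n$ and $\bA z_n$ have the same component orthogonal to $\mathbf{1}$. Thus, for all $k$,
\begin{equation}
\label{big}
\|z_k\|^2\geqslant\sum_{l=1}^n\Big(l-\frac{n+1}{2}\Big)^2=\frac{n(n^2-1)}{12}.
\end{equation}

(a) Take $y_1(0)=z_1$ and $y_j(0)=0$ for $j>1$. A walk in $\mathbb{S}_{n1}(n)$ descends the path and pauses exactly once, so it has order $1$. Let $p>0$ be the total weight of these walks. Iterating \eqref{err} gives $y_n(n)=p\,\bP_n\cdots\bP_1z_1=pz_n$, while the right side of \eqref{bound} is $p\rho\|z_1\|$. So \eqref{bound} and \eqref{big} imply
\[
\rho^2\geqslant\frac{\|z_n\|^2}{\|z_1\|^2}=1-\frac{2(n-1)}{\|z_1\|^2}\geqslant1-\frac{24}{n(n+1)} .
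\]
For $n\geqslant8$ this is at least $2/3$, whereas $\rho_0^2<0.64$.

(b) Give $\prod_k\ker A_k$ the inner product $\langle y',y\rangle=\sum_kd_k(y_k')\tr y_k$. Then $\langle y',\bM y\rangle=\sum_k\sum_{j\in\mathcal{N}_k}(y_k')\tr y_j$. So $\bM$ is self-adjoint, and
\[
\langle y,y-\bM y\rangle=\sum_{k=2}^n\|y_{k-1}-y_k\|^2 .
\]
Let $\lambda$ be its largest eigenvalue. We test with $y_k=z_k$ and use \eqref{big} and $\sum_kd_k=3n-2$ to get
\[
0\leqslant1-\lambda\leqslant\frac{24}{(3n-2)n(n+1)}\leqslant\frac{8}{n^3}.
\]
Let $y(0)$ be an eigenvector for $\lambda$, and let $i$ maximize $\|y_i(0)\|$. The ratio in (b) is then $\lambda^{t+1}/g_i(t,\rho)$.

The expected time $h_k$ to go from $k$ to $k+1$ satisfies $h_1=2$ and $h_k=h_{k-1}+3$. So either end of the path is reached from any vertex in expected time at most $\sum_{k=1}^{n-1}(3k-1)<3n^2/2$. Visiting both ends covers the path, so $C<3n^2$ and Lemma~\ref{lm_order} applies with $L=6n^2$. Since $\lambda^L\geqslant1-48/n>(1+\rho)/2$, the ratio tends to infinity.
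\end{proof}

The case $n=8$ can be checked by hand. There $\bA=\bI+\frac14\mathbf{1}\mathbf{1}\tr$, $\|z_8\|^2=476/9$ and $\|z_1\|^2=602/9$. The ratio of these numbers is $34/43>0.79$, whereas $\rho_0^2=(15/16)^8<0.60$.

\section{Proof of the Corrected Bound}
\label{sec_proof}
For a walk $w=(v_0,\dots,v_t)$ put $\bQ(w)=\bP_{v_t}\cdots\bP_{v_0}$. If $\beta$ starts where $\alpha$ ends, their concatenation satisfies $\mu(\alpha\beta)=\mu(\alpha)\mu(\beta)$ and $\bQ(\alpha\beta)=\bQ(\beta)\bQ(\alpha)$, because $\bP_v^2=\bP_v$. For a finite set $F$ of walks put
\[
\mu(F)=\sum_{w\in F}\mu(w),\qquad \bT(F)=\sum_{w\in F}\mu(w)\bQ(w).
\]
If $F$ is nonempty, we call $\bT(F)/\mu(F)$ its \emph{mean}. The mean has norm at most $1$, and it is a convex combination of the means of the classes of any partition of $F$. Iterating \eqref{err} gives
\begin{equation}
\label{expand}
y_i(t)=\sum_{j=1}^n\bT(\mathbb{S}_{ij}(t))\tr y_j(0).
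\end{equation}

The main step is that every vector is contracted, on average, by the passage to one suitably chosen agent.

\begin{theorem}[First Passage Bound]
\label{th_pass}
Let $0\neq x\in\ker A_i$. There is an agent $k\neq i$ such that, for every $l\geqslant1$, the set $F_l$ of walks in $\mathbb{S}_{ik}(l)$ that visit $k$ only at time $l$ satisfies
\[
\|\bT(F_l)x\|\leqslant\rho_1\,\mu(F_l)\|x\| .
\]
\end{theorem}

We need two lemmas. For $m\geqslant1$, let $\mathcal{C}_m$ be the set of matrices $\bB$ such that
\begin{equation}
\label{class}
\|x-\bB x\|^2\leqslant m\big(\|x\|^2-\|\bB x\|^2\big)\quad\text{for all }x .
\end{equation}
These sets increase with $m$. They consist of the linear $\frac{m}{m+1}$-averaged operators, and the first lemma is standard \cite{combettes}.

\begin{lemma}[Displacement]
\label{lm_disp}
Each $\mathcal{C}_m$ is convex. Symmetric matrices with eigenvalues in $[0,1]$ lie in $\mathcal{C}_1$. If $\bB\in\mathcal{C}_m$ and $\bB'\in\mathcal{C}_{m'}$, then $\bB'\bB\in\mathcal{C}_{m+m'}$.
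\end{lemma}

\begin{proof}
The first claim holds because $\|x-\bB x\|^2+m\|\bB x\|^2$ is convex in $\bB$. The second holds because $(1-\lambda)^2\leqslant1-\lambda^2$ on $[0,1]$. For the third, put $a=\|x\|^2-\|\bB x\|^2$ and $a'=\|\bB x\|^2-\|\bB'\bB x\|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\begin{aligned}
\|x-\bB'\bB x\|^2&\leqslant\big(\sqrt{ma}+\sqrt{m'a'}\big)^2\\
&\leqslant(m+m')(a+a').
\end{aligned}
\]
\end{proof}

\begin{lemma}[Erasure of Even Loops]
\label{lm_loop}
Given $U_0,U_1\subseteq\mathcal{V}$, call a walk admissible if it is in $U_0$ at even times and in $U_1$ at odd times. If the set $F$ of admissible walks in $\mathbb{S}_{uv}(l)$ is nonempty, then its mean lies in $\mathcal{C}_m$, where $m=|U_0|+|U_1|$.
\end{lemma}

\begin{proof}
Suppose first that $v=u$ and $l=2h$. Let $H_c$ be the set of admissible walks in $\mathbb{S}_{uc}(h)$. The map $s\mapsto2h-s$ preserves parity. So the walks of $F$ with midpoint $c$ are exactly those formed by some $\alpha\in H_c$ followed by the reversal of some $\beta\in H_c$. Reversing $\beta$ transposes $\bQ(\beta)$ and multiplies $\mu(\beta)$ by $d_u/d_c$. Hence
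\[
\bT(F)=\sum_{c\in\mathcal{V}}\frac{d_u}{d_c}\,\bT(H_c)\tr\,\bT(H_c).
\]
This matrix is symmetric and positive semidefinite, so the mean of $F$ lies in $\mathcal{C}_1$.

In general we use induction on $l$, the case $l=0$ being covered above. Partition $F$ according to the last even time $2h$ at which the walk is at $u$ and, if $2h<l$, the next vertex $u'$. A class with $2h=l$ has just been treated. A walk in any other class consists of three parts:
\begin{itemize}
\item an admissible walk $\gamma\in\mathbb{S}_{uu}(2h)$;
\item the step from $u$ to $u'$;
\item a walk $\eta\in\mathbb{S}_{u'v}(l-2h-1)$ that is admissible for the pair $(U_1,U_0\setminus\{u\})$.
\end{itemize}
Every such pair $(\gamma,\eta)$ occurs exactly once, with weight $\mu(\gamma)\mu(\eta)/d_u$ and matrix $\bQ(\eta)\bQ(\gamma)$. So the mean of the class is the mean of the walks $\eta$ times the mean of the walks $\gamma$. The former lies in $\mathcal{C}_{m-1}$ by induction, and the latter lies in $\mathcal{C}_1$. By Lemma~\ref{lm_disp}, every class has its mean in $\mathcal{C}_m$, and so does $F$.
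\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_pass}]
By \eqref{far} there is a $k$ with $\|x-\bP_kx\|^2\geqslant\varphi\|x\|^2$, and $k\neq i$ since $\bP_ix=x$. We may assume that $F_l$ is nonempty. Let $\bB$ be its mean.

Partition $F_l$ by the vertex at time $l-1$. By Lemma~\ref{lm_loop} with $U_0=U_1=\mathcal{V}\setminus\{k\}$, the mean of each class is $\bP_k$ times a matrix in $\mathcal{C}_{2n-2}$. Hence $\bB x\in\ker A_k$, and $\bB\in\mathcal{C}_{2n}$ by Lemma~\ref{lm_disp}. As $\bP_kx$ is the point of $\ker A_k$ nearest to $x$,
\[
\varphi\|x\|^2\leqslant\|x-\bB x\|^2\leqslant2n\big(\|x\|^2-\|\bB x\|^2\big).
\]
This rearranges to $\|\bB x\|\leqslant\rho_1\|x\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_bound}]
A matrix and its transpose have the same norm. By \eqref{expand}, it therefore suffices to prove that
\begin{equation}
\label{block}
\|\bT(\mathbb{S}_{ij}(t))\|\leqslant\sum_{w\in\mathbb{S}_{ij}(t)}\mu(w)\rho_1^{r(w)}
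\end{equation}
for all $i,j$. We use strong induction on $t$.

Since $\bQ(w)=\bQ(w)\bP_i$, it is enough to test the matrix on a unit vector $x\in\ker A_i$. Take $k$ and $F_l$ from Theorem~\ref{th_pass}. Let $Z$ be the set of walks in $\mathbb{S}_{ij}(t)$ that avoid $k$. These have order $0$. Every other walk splits uniquely at its first visit to $k$ as $\alpha\beta$, with $\alpha\in F_l$, $\beta\in\mathbb{S}_{kj}(t-l)$ and $1\leqslant l\leqslant t$. Thus
\[
\bT(\mathbb{S}_{ij}(t))x=\bT(Z)x+\sum_{l=1}^t\bT(\mathbb{S}_{kj}(t-l))\,\bT(F_l)x ,
\]
where the sum is empty if $t=0$. By Theorem~\ref{th_pass} and the induction hypothesis, this vector has norm at most
\[
\mu(Z)+\sum_{l=1}^t\ \sum_{\alpha\in F_l}\ \sum_{\beta\in\mathbb{S}_{kj}(t-l)}\mu(\alpha\beta)\,\rho_1^{1+r(\beta)} .
\]
In any sequence of covering pieces of $\alpha\beta$, the first piece visits $k$, so all later pieces lie in $\beta$. Hence $r(\alpha\beta)\leqslant1+r(\beta)$, and \eqref{block} follows.
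\end{proof}

\begin{remark}
The gap in \cite{cao} is in the proof of its Theorem 4.2. The progress made by $\bP_k$ is described there by a number $\theta_k$, and $\sum_k\theta_k=1$ is inferred from \eqref{far}. But \eqref{far} concerns one vector, while the $\theta_k$ belong to different iterates. In our example each iterate $z_{k-1}$ is close to the next hyperplane, although \eqref{far} places it far from others.
\end{remark}

\subsection*{Consequences for Convergence}
Since $\rho_1\leqslant1-\varphi/(4n)$, Theorem~\ref{th_bound} and Lemma~\ref{lm_order} give, with $L=\lceil2C\rceil$,
\[
\|y_i(t)\|\leqslant\Big(1-\frac{\varphi}{8n}\Big)^{\lfloor t/L\rfloor}\max_j\|y_j(0)\| .
\]
So the walk expansion yields exponential convergence on every network satisfying Assumption~\ref{as}. The corresponding count of walks in \cite{cao} is carried out for complete graphs.

Particular networks can be much faster. On a complete graph with $n\geqslant4$, inequality \eqref{bound} does hold with the original factor $\rho_0$. This is trivial for $t=0$. For $t\geqslant1$,
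\[
y_i(t)=\bP_i\Big(\frac1n\sum_k\bP_k\Big)^{t-1}\frac1n\sum_jy_j(0),
\]
and $\|\frac1n\sum_k\bP_k\|\leqslant1-\varphi$ by \eqref{far}. The claim follows because $\mu(\mathbb{S}_{ij}(t))=1/n$, and because $t\geqslant(n-1)r(w)$ implies $t-1\geqslant nr(w)/2$.

\section{Conclusions}
\label{sec_con}
The convergence bound of \cite{cao} is false as stated, but its separation of the network from the equation can be kept. For invertible systems on fixed connected undirected networks with self loops, each covering contributes the factor $(1-\varphi/(2n))^{1/2}$. Paths show that the coefficient of $\varphi$ is optimal up to an absolute constant. We make no claim about the effects of diameter and degree distribution reported in \cite{cao}. Our proof reverses walks, and so it does not cover the directed or time-varying networks of \cite{mou}.

\end{document}
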